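# The limits of item-ranking greedy algorithms for the discounted {0-1} knapsack problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Discounted {0-1} knapsack problem; Greedy algorithm; Priority algorithm; Approximation ratio; Lower bound

## Abstract

He et al. proposed a greedy algorithm for the discounted {0-1} knapsack problem (D{0-1}KP) and stated that its approximation ratio is 2. It ranks the items, scans them once, and compares the result with the best single item. We show that its worst-case ratio on $n$ item groups is $n$, and we determine how far the method can be improved. We allow any deterministic algorithm that returns the best of $k$ scans and the best single item. Its rankings may depend arbitrarily on $n$, the capacity and each item's own data, and on group indices through their relative order. In this class, the optimal ratio is $(3\cdot2^{-4/3}+o(1))\,n^{1/3}$ for one scan and $3-o(1)$ for two scans. It tends to $5/2$ when $k\to\infty$ and $k=o(\log n)$, and it is $2+\Theta(\log n/k)$ when $\ln n\le k\le n^{1/4}$. Thus, for large $n$, even $n^{1/4}$ scans cannot attain the ratio 2. The lower bounds use no complexity assumption and are matched by explicit algorithms.

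## 1. Introduction

The 0-1 knapsack problem (0-1 KP) has a classical 2-approximation algorithm [10]. Sort the items by density, that is, by value per unit weight, take each item that fits, and compare the result with the most valuable item.

The Discounted {0-1} Knapsack Problem (D{0-1}KP) was introduced by Guldan [8]. Each item group offers two goods and a discounted bundle of both, and at most one of these three items may be chosen. Guldan [8] and Rong et al. [16] solved it by dynamic programming. He et al. [9] added another dynamic program, a fully polynomial-time approximation scheme, a greedy repair operator, and App-2-DKP, which carries the classical greedy algorithm over to D{0-1}KP. Their Theorem 3 asserts that App-2-DKP has ratio 2.

D{0-1}KP is a special case of the multiple-choice knapsack problem (MCKP), for which faster exact algorithms have appeared recently [14,18]. Ratio 2 is attainable for MCKP by ranking *differences* between items of a group [10,17]. Aggarwal et al. [1] obtained ratio 3 from the plain density order by allowing the choice within a group to be revised. Neither result says what can be achieved by ranking individual items and accepting them irrevocably, as App-2-DKP does.

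Such methods are the fixed-order greedy priority algorithms of Borodin et al. [5]. Gonen and Lehmann [7] studied the best ranking for multi-unit combinatorial auctions, and Lucier and Borodin [12] turned greedy ratios into equilibrium guarantees. Lower bounds are known for truthful priority mechanisms [4,6], for backtracking on 0-1 KP [2], and for the best of $k$ online runs on matching and satisfiability [15]. We know of no earlier lower bound for priority algorithms on D{0-1}KP, and of no published correction of the ratio of App-2-DKP.

We first show that App-2-DKP has ratio $n$. We then study $\rho_k(n)$, the best ratio of a deterministic $k$-scan algorithm in the sense of Definition 2. There are four main results, each with a lower bound and a matching algorithm:

1. $\rho_1(n)=3\cdot2^{-4/3}n^{1/3}+O(n^{1/6})$.
2. $\rho_2(n)\to3$.
3. $\rho_k(n)\to5/2$ if $k\to\infty$ and $k=o(\log n)$.
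4. $\rho_k(n)=2+\Theta(\log n/k)$ if $\ln n\le k\le n^{1/4}$.

These are limits of the greedy method. The problem itself has an approximation scheme.

Section 2 defines the problem and the algorithm class. Section 3 proves the lower bounds, and Section 4 gives the algorithms. Section 5 compares the bounds and treats MCKP. Section 6 concludes.

## 2. Preliminary

**Definition 1** (D{0-1}KP [8,9]). There are $n\ge2$ groups and a capacity $C$. Group $i$ consists of the items $3i,3i+1,3i+2$, which have *positions* $0,1,2$. Values $p_e$ and weights $w_e$ are positive integers with

$$p_{3i+2}=p_{3i}+p_{3i+1},\qquad \max(w_{3i},w_{3i+1})<w_{3i+2}<w_{3i}+w_{3i+1}.$$

The goal is to choose at most one item per group, with total weight at most $C$ and maximum total value $Opt$.

We call item $3i+2$ the *bundle*. As in [9], we assume $p_{3i}\le p_{3i+1}$ and $w_{3i+2}\le C<\sum_iw_{3i+2}$. We write $p(S)$ and $w(S)$ for sums over a set $S$, and $p_{\max}$ for the largest value.

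**Definition 2** ($k$-scan algorithm). The *data* of an item are its position, value and weight. A *ranking* is a linear order on all pairs (group index, data), such that the comparison of $(i,d)$ with $(i',d')$ depends only on $d$, $d'$ and the sign of $i-i'$.

A *scan* visits the items of an instance in the order of a ranking. It accepts an item if the item fits and its group is still unused. A *$k$-scan algorithm* fixes $k$ rankings for each pair $(n,C)$. It returns the best of the $k$ scans and the most valuable item, and we denote the returned value by $App$.

The *ratio* of an algorithm is the supremum of $Opt/App$ over instances with $n$ groups. The infimum of this ratio over all $k$-scan algorithms is $\rho_k(n)$.

Every score computed from position, value, weight, $n$ and $C$ gives a ranking when ties are broken by item number. No monotonicity, continuity or computability is required. App-2-DKP makes one scan by non-increasing density.

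**Remark.** The lower bounds also hold when the orders depend arbitrarily on group labels, provided the input may use any distinct natural numbers as labels. This is the Ramsey argument of Naor and Stockmeyer [13]. Fix $n$ and $C$, and enumerate all possible data. There are infinite label sets $X_1\supseteq X_2\supseteq\cdots$ such that, on $X_l$, comparisons among the first $l$ data in all $k$ orders depend on labels only through their relative order. These comparisons define $k$ rankings, and every instance can be labelled increasingly from a suitable $X_l$.

## 3. Lower bounds for D{0-1}KP

Items are written as (value, weight). For $2p\le q$ and $4\le h\le C$, a group of *type* $T(p,q,h)$ consists of

$$(p,2),\qquad(q-p,h-1),\qquad(q,h).$$

The first item is *light* and the other two are *heavy*. We abbreviate $T(1,q,h)$ to $T(q,h)$. A *plain* group has type $T(3,C)$. A *void* group consists of $(1,C-1),(2,C-1),(3,C)$. All these groups satisfy Definition 1.

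Instances are padded to $n$ groups with void groups. A scan that accepts an item of weight at least $C-1$ accepts nothing else, so it earns at most $p_{\max}$. We may therefore analyze scans as if these items were absent.

A ranking *opens* a type if, in a group of that type, some heavy item precedes the light item. The first heavy item is then the *offer* of the group. Neither notion depends on the group index. An offer can be rejected only for lack of capacity. A *block* is a run of consecutive groups of one type.

**Lemma 1.** *Fix a ranking.*

*(a) The scan accepts no heavy item of an unopened type.*

*(b) No item outside a block lies between two offers of that block.*

*(c) Suppose that blocks of an opened type $T(q,h)$ stand on both sides of a plain block. Then all offers of one of these two blocks precede all light items of the plain block.*

**Proof.** For (a), the light item comes first. Either it uses up the group, or it does not fit and neither do the heavy items. For (b), the offers have equal data, and their indices lie on the same side of any outside index. For (c), the light items of the three blocks have equal data, so they are ranked by increasing or by decreasing index. The light items of one side block therefore precede those of the plain block, and each offer precedes the light item of its own group. □

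### 3.1. App-2-DKP: the exact ratio

**Theorem 1.** *The ratio of App-2-DKP on $n$ groups is $n$.*

**Proof.** We have $Opt\le np_{\max}\le n\,App$. Conversely, take $n$ groups of type $T(q,2q+1)$ with $q\ge n$, and let $C=n(2q+1)-1$. The light items are strictly densest, so the scan earns $n$ and $App=q$. Choosing $n-1$ bundles and one item of position 1 earns $nq-1$. Let $q\to\infty$. □

**Example 1.** Take three groups with values $(1,2,3)$ and weights $(2,6,7)$, and let $C=20$. Then $App=3$ and $Opt=8$. The proof in [9] bounds $Opt$ using only the densest item of each group, and this is the step that fails.

In the rest of this section $n$ is sufficiently large, and all implied constants are absolute.

### 3.2. One scan: the cube-root bound

A ranking that opens too few types wastes groups on light items. One that opens too many wastes capacity on heavy items. The sharp constant comes from forcing both losses in one instance.

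**Theorem 2.** $\rho_1(n)\ge3\cdot2^{-4/3}n^{1/3}-O(1)$.

**Proof.** Put

$$\nu=n^{1/3},\quad M=\lfloor1.2\nu\rfloor,\quad C=2n\,M!+2M,\quad h_K=2n\,M!/K\quad(2\le K\le M).$$

Consider only the types $T(p,q,h_K)$, and assign to each the number $\varphi=np/(Kq)\le n/4$. Let $a$ be the largest integer such that some opened type has $\varphi\ge a$. If no type is opened, let $a=0$. Every type with $\varphi\ge a+1$ is unopened. Note that $3\cdot2^{-4/3}<1.2$.

*Case 1: $a<2\nu/3$.* Take $M$ groups of the unopened type $T((a+1)M,n,h_M)$. The scan earns at most $(a+1)M^2\le n$. Hence $App=n$, while $Opt\ge Mn$.

In the other cases, fix an opened type $T'=T(p',q',h_{K'})$ with $a\le\varphi<a+1$. With $F=K'q'$, this reads

$$aF\le np'<(a+1)F.\tag{1}$$

Take $K\le M$ groups of an unopened type $T(p,q,h_K)$ and $n-K$ groups of type $T'$. We also allow $K=0$, in which case all groups have type $T'$.

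No light item of type $T'$ is accepted before an offer has been rejected. So the first $K'$ offers are accepted. They leave capacity at most $3M$ for all other items, and the scan earns at most

$$F+Kp+2Mp'.\tag{2}$$

*Case 2: $a>1.2\nu$.* Let $K=0$. Then $Opt\ge np'$, and (1) and (2) give $App\le np'(1/a+2M/n)$. The ratio is at least $1.2\nu-O(1)$.

*Case 3: $2\nu/3\le a\le1.2\nu$.* Let

$$K=\Big\lfloor\frac n{2a^2}\Big\rfloor,\quad\sigma=1-\frac n{4a^3},\quad q=\Big\lceil\frac F\sigma\Big\rceil,\quad p=\Big\lceil\frac{(a+1)Kq}n\Big\rceil.$$

Here $2\le K\le M$ and $5/32\le\sigma<1$. By (1), $q\ge F=\Omega(\nu^2)$. Thus $2p\le q$, and $T(p,q,h_K)$ is unopened. Since $aK^2/n\le1-\sigma$, we have

$$F\le\sigma q,\qquad Kp\le(1-\sigma)q+O(q/\nu),\qquad2Mp'=O(q/\nu).$$

As $p_{\max}=q$, (2) gives $App\le(1+O(1/\nu))q$.

Since $h_K\ge2n$, we can pack $K-1$ bundles of value $q$ together with all light items of type $T'$. By (1),

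$$\frac{Opt}q\ge K+a\sigma-O(1)=a+\frac n{4a^2}-O(1).$$

The arithmetic-geometric mean inequality gives $\frac a2+\frac a2+\frac n{4a^2}\ge3(n/16)^{1/3}$, which completes the proof. □

### 3.3. Two scans: the bound 3

**Theorem 3.** $\rho_2(n)\ge3-O(n^{-1/6})$.

**Proof.** Put $m=\lfloor(n/2)^{1/6}\rfloor$, $h=2m^4$ and $C=m^2h$. We use the types

$$X=T(4,m^3),\qquad Y=T(m^3,h),\qquad Z=T(m^4,C-mh).$$

We may assume that the algorithm has ratio at most 3.

*Step 1.* Each of $X$ and $Y$ is opened by some ranking. Otherwise four groups of that type give ratio at least 4.

*Step 2.* One ranking opens none of $X,Y,Z$. To see this, take a block of $m^6$ plain groups, so that $Opt\ge m^6$. On each side put a block of $3m^3$ groups $X$, a block of $2m^2$ groups $Y$, and one group $Z$. The side groups contribute $O(m^5)$ to any solution.

The offers of an $X$-block cannot all fit, and neither can those of a $Y$-block. If a ranking opens $X$ or $Y$, Lemma 1(c) shows that less than $h$ capacity remains when the first plain light item is visited. If it opens only $Z$, the first offer of type $Z$ precedes the plain light items. It meets a load of $O(m^3)$, is accepted, and leaves capacity at most $mh+1$. In both cases the scan earns $O(m^5)$, which cannot happen for both scans.

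Hence we may assume that ranking 1 opens none of the three types and that ranking 2 opens $X$ and $Y$.

*Step 3.* Let a group $Z$ have a smaller index than a $Y$-block. If ranking 2 opens $Z$, then the offer of $Z$ follows the offers of that block. Suppose otherwise, and take one group $Z$ followed by $7m$ groups $Y$. Scan 2 accepts the offer of $Z$ and at most $m$ further heavy items. Thus $App\le2m^4+O(m)$, while $Opt\ge7m^4$, a contradiction.

*Step 4.* Take, in this order, $3m^3$ groups $X$, one group $Z$, $m+1$ groups $Y$, $m^4$ plain groups, and $3m^3$ groups $X$. The bundle of $Z$, $m-1$ bundles of $Y$ and all plain light items fit together. So $Opt\ge3m^4-m^3$.

Scan 1 accepts only light items and earns at most $m^4+O(m^3)$. In scan 2, the offers of $Y$ are either all accepted, making the load exceed $mh+1$, or one is rejected, in which case less than $h$ capacity remains. By Step 3, no heavy item of $Z$ is accepted. By Lemma 1(c) for $X$, fewer than $m^3$ plain light items are accepted. Scan 2 therefore also earns at most $m^4+O(m^3)$. Since $p_{\max}=m^4$, the ratio is at least $3-O(1/m)$. □

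### 3.4. Many scans: the ratio stays above 2

**Theorem 4.** *For $1\le k\le n^{1/4}$,*

$$\rho_k(n)\ge\frac32+\frac1{1+n^{-1/(5k)}}-O(n^{-1/4}).$$

**Proof.** Put

$$m=\lfloor n^{1/4}\rfloor,\quad\theta=n^{-1/(5k)},\quad D=4km+m+5,\quad h=2n,\quad C=2mh+2D.$$

Let $q_0=km$ and $q_j=\lceil q_{j-1}/\theta\rceil$ for $1\le j\le k$. Then $q_k\le\theta^{-k}(q_0+k)=O(n^{0.7})$. Define $Y_j=T(q_j,h)$.

For each ranking, mark the least $j$ such that it opens $Y_j$, if there is one. Some $j\in\{0,\dots,k\}$ is unmarked. For this $j$,

$$\text{every ranking that opens }Y_j\text{ also opens some }Y_{j'}\text{ with }j'<j.\tag{3}$$

Let $q=q_j$, $B=m(1+\theta)q$ and $Z=T(\lfloor B/2\rfloor,mh)$. Note that $B=O(n^{0.95})$ and $D=O(q)$.

A *wing* consists of a block of $2m$ groups of each type $Y_0,\dots,Y_{j-1}$ and a block of two groups $Z$. The instance consists, in order, of a wing, a block of $m+1$ groups $Y_j$, a block of $\lfloor B\rfloor$ plain groups, and a second wing. At most $D$ of these groups are not plain, and there are fewer than $n$ in all.

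One bundle of $Z$, $m-1$ bundles of $Y_j$ and all plain light items fit together. Hence

$$Opt\ge\tfrac32B+mq-O(q).\tag{4}$$

We claim that every scan earns at most $B+O(q)$. This is immediate if its ranking opens none of $Y_0,\dots,Y_j,Z$. Otherwise, by (3), it opens a type occurring in the wings.

Say that a heavy item of $Z$ occupies $m$ *slots*, and that a heavy item of any $Y_{j'}$ occupies one. Since $h>2D+2m+1$, at most $2m$ slots can be occupied. Before the first plain light item is visited, the accepted light items weigh at most $2D$. During that time an offer is accepted exactly when enough of the $2m$ slots are free.

By Lemma 1(b), the offers arrive one block at a time. By Lemma 1(c), some wing block delivers all its offers before the first plain light item. There are two cases.

- *The first offers come from a wing block.* They fill all slots, with value at most $\max(2m\theta q,B)=B$.
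- *The first offers come from the $Y_j$-block.* They fill $m+1$ slots, after which no heavy item of $Z$ fits. By (3) and Lemma 1(c), the other $m-1$ slots are filled before the first plain light item, by items of value at most $\theta q$ each. The total is at most $B+q$.

In both cases the accepted heavy items weigh at least $2m(h-1)$. This leaves room for at most $D+m$ light items, each of value 1, which proves the claim.

Since $p_{\max}\le B$, we have $App\le B+O(q)$. With (4), the ratio is at least $\frac32+\frac1{1+\theta}-O(1/m)$. □

## 4. Four matching algorithms for D{0-1}KP

In this section all weights are divided by $C$, so the capacity is 1, and $O$ denotes an optimal solution. Ties are broken by item number. Items omitted from a list are ranked last, which cannot reduce the value of its scan.

### 4.1. Shift-DKP: the one-scan algorithm

Shift-DKP ranks the items by non-increasing

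$$s_e=\frac{p_e}{w_e+\tau},\qquad\tau=2^{-1/3}n^{-2/3}.$$

The term $\tau$ charges an item for using up its group.

**Theorem 5.** *Shift-DKP has ratio at most $3\cdot2^{-4/3}n^{1/3}+O(n^{1/6})$.*

**Proof.** Split the value of each accepted item $g$ into $x_g=s_gw_g$ and $y_g=s_g\tau$. The respective sums $x$ and $y$ satisfy $x+y\le App$.

Suppose that, by the end of the visit to $o\in O$, an item $g$ of its group has been accepted. Then $s_o\le s_g$ and $p_o\le App$, so

$$p_o-y_g\le\min\Big(App,\frac{y_gw_o}\tau\Big)\le\sqrt{\frac{App\,y_gw_o}\tau}\le\tau n\,y_g+\frac{App\,w_o}{4\tau^2n}.$$

Different items $o$ have different items $g$. Their total value is thus at most $(1+\tau n)y+App/(4\tau^2n)$.

Every other $o\in O$ was rejected for lack of capacity. Let $\delta=n^{-1/6}$. Those with $w_o>\delta$ have total value at most $App/\delta$. If $w_o\le\delta$, the items accepted before $o$ weigh more than $1-\delta$, so $s_o\le x/(1-\delta)$. Such items $o$ have total value at most $(1+\tau n)x/(1-\delta)$. Therefore

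$$\frac{Opt}{App}\le\frac{1+\tau n}{1-\delta}+\frac1{4\tau^2n}+\frac1\delta=3\cdot2^{-4/3}n^{1/3}+O(n^{1/6}).\qquad\square$$

### 4.2. App-3-DKP: the two-scan algorithm

Let $U$ be a set of items. Let $\pi_1$ list $U$ by non-increasing density, and let $\pi_2$ be the same list without the items of position 0. For $l=1,2$, let $E_l$ consist of the first item in $\pi_l$ of each group that occurs there. Let $LP_l(x)$ be the optimum of the fractional 0-1 KP on $E_l$ with capacity $x$.

A scan of $\pi_l$ with capacity $c>0$ accepts the longest prefix $S_l$ of $E_l$ that fits. If $S_l=E_l$, then $LP_l(x)\le p(S_l)$ for all $x$. Otherwise let $e_l$ be the next item of $E_l$. Since $w_{e_l}>c-w(S_l)$, for $0\le x\le c$ we have

$$LP_l(x)\le p(S_l)+\frac{\max(0,x-w(S_l))}{w_{e_l}}\,p_{e_l}\le p(S_l)+\frac xc\,p_{e_l}.\tag{5}$$

**Lemma 2.** *Let $Q\subseteq U$ contain at most one item per group. There are $x_1,x_2\ge0$ with $x_1+x_2\le w(Q)$ and $p(Q)\le LP_1(x_1)+LP_2(x_2)$. If $w(Q)\le c$, then*

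$$p(Q)\le p(S_1)+p(S_2)+\max_{e\in U}p_e.\tag{6}$$

**Proof.** For $o\in Q$, let $d_l$ be the item of $E_l$ in its group. Represent $o$ by $d_1$ if it has position 0, by $d_2$ if it has position 1, and by both if it is a bundle. These items exist and are at least as dense as $o$.

In group $i$ we have $p_{d_1}\ge p_{3i}$ and $p_{d_2}\ge p_{3i+1}$. So the representing values sum to at least $p_o$. Suitable fractions of the representing items therefore have value $p_o$ and weight at most $w_o$. Collecting the fractions from $E_1$ and $E_2$ separately proves the first assertion. Then (5) gives (6). □

App-3-DKP scans $\pi_1$ and $\pi_2$, where $U$ is the set of all items.

**Theorem 6.** *App-3-DKP has ratio at most 3.*

**Proof.** Apply (6) with $Q=O$ and $c=1$. □

### 4.3. Level-DKP: the (5/2 + ε/2)-approximation algorithm

Let $0<\varepsilon\le1$, $\beta=1+\varepsilon$ and $L=1+\lceil\log_\beta3\rceil$. The *level* of an item $e$ is $\lfloor\log_\beta p_e\rfloor$. Let $U$ be the set of items of weight at most $1/2$. Level-DKP scans the following $5L+3$ lists.

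1. The lists $\pi_1,\pi_2$ on $U$, and the list $\pi_3$ of $U$ by non-increasing value.
2. For each residue $r$ modulo $L$ and each $l\in\{1,2\}$, the list $\pi_l^r$. It is obtained by re-sorting $\pi_l$ after doubling the score of each item of weight above $1/3$ whose level is congruent to $r$.
3. For each residue $r$ and each $l\in\{1,2,3\}$, the list $\sigma_l^r$. It starts with the items of weight above $1/2$ whose level is congruent to $r$, by decreasing level and then by increasing weight. It continues with $\pi_l$.

**Theorem 7.** *Level-DKP has ratio at most $(5+\varepsilon)/2$. Hence $\rho_k(n)\le5/2+O(1/k)$ for $k\ge2$.*

**Proof.** Write $A=App$. We use three facts.

(i) Two items of $U$ from different groups have total value at most $A$, because the scan of $\pi_3$ accepts a most valuable such pair.

(ii) $LP_l(1/2)\le A$, because $S_l=E_l$ or $w(S_l)>1/2$.

(iii) Suppose $p_e>\beta A/2$, and consider the items whose level is congruent to that of $e$. Those of the same level have value above $A/2$. Those of lower level have value below $p_e/3$. None has a higher level, since its value would exceed $3p_e>A$.

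*Case 1: $O\subseteq U$.* In Lemma 2, one of $x_1,x_2$ is at most $1/2$. By (ii), it suffices to show $LP_l(1)\le(1+\beta/2)A$ for $l=1,2$.

By (5), we may assume that $e=e_l$ exists and that $p_e>\beta A/2$. Put $S=S_l$. We have $w_e>1/3$, since otherwise $w(S)>2w_e$ and $p_e\le p(S)/2$.

Consider $\pi_l^r$, where $r$ is the residue of the level of $e$. By (i) and (iii), the other doubled items of that level belong to the group of $e$, and they remain behind $e$. Doubled items of lower level have score below $2p_e\le p_e/w_e$, so they remain behind $S$.

The items accepted before $e$ form a prefix of $S$ and have density at least $2p_e/w_e>2A$. They weigh less than $1/2$, so $e$ is accepted. The scan then continues along $S$ until it first rejects some $e'\in S$.

Let $S'$ be the prefix of $S$ ending with $e'$. Then $w(S')>1-w_e$. This scan gives $p(S'\setminus\{e'\})\le A-p_e$, and (i) gives $p_{e'}\le A-p_e$. Put $f=(1-w(S))/w_e\in[0,1)$. Since $S'$ is a prefix in density order and $w_e\le1/2$,

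$$p(S)\le p(S')\,\frac{1-fw_e}{1-w_e}\le2(A-p_e)(2-f).$$

By (5), $LP_l(1)\le p(S)+fp_e$. If $fp_e\le A/2$, this is at most $3A/2$. Otherwise $f$ lies in $[A/(2p_e),1]$, and

$$LP_l(1)\le2(A-p_e)(2-f)+fp_e.$$

The right side is affine in $f$. At the two endpoints it equals $3A/2-(2p_e-A)^2/p_e$ and $2A-p_e$. Both are at most $3A/2$.

*Case 2: $O$ contains an item $o$ with $w_o>1/2$.* By Lemma 2 and (ii), $p(O\setminus\{o\})\le2A$. So we may assume $p_o>\beta A/2$.

Let $r$ be the residue of the level of $o$. By (iii), the three lists $\sigma_l^r$ start with an item $e$ satisfying $1/2<w_e\le w_o$ and $p_e>p_o/\beta>A/2$. After accepting $e$, they act as scans of $\pi_1,\pi_2,\pi_3$ with capacity $c=1-w_e$ on the set $U'$ of items that weigh at most $c$ and lie outside the group of $e$. Each gains at most $A-p_e$. Hence $p(O\cap U')\le3(A-p_e)$, by (6) if $U'$ is nonempty and trivially otherwise.

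Apart from $o$, the set $O\setminus U'$ has at most one item $g$, which lies in the group of $e$. It is lighter than $e$, so it is not the bundle. If $e$ is the bundle, then $p_g<p_e$. If not, then $p_g+p_e\le p_{\max}\le A$, and again $p_g<p_e$. Consequently

$$Opt\le\beta p_e+p_e+3(A-p_e)=3A-(1-\varepsilon)p_e\le\frac{5+\varepsilon}2A.$$

The last assertion follows from $5L+3=O(1/\varepsilon)$, together with Theorem 6 for small $k$. □

### 4.4. Lag-DKP: the algorithm approaching ratio 2

We use two standard devices: a geometric sequence of thresholds, as in [3], and a comparison of adjacent Lagrangian solutions, as in [11]. Since a ranking cannot see the scale of the values, each one must serve infinitely many thresholds.

Put $\eta=1/(kn)$ and $\gamma=(kn)^{1/k}$. For $t\in\mathbb Z$, let

$$\lambda_t=\gamma^t,\qquad v_t(e)=p_e-\lambda_t(w_e+\eta).$$

Lag-DKP has one ranking for each residue $r$ modulo $k$. It assigns each item to the largest $t\equiv r$ with $v_t(e)>0$, and sorts by decreasing $t$ and then by decreasing $v_t$.

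**Theorem 8.** *Lag-DKP has ratio at most $2(1+1/k)(kn)^{1/k}$.*

**Proof.** Suppose $\lambda_t\ge p_{\max}$. Since $\lambda_{t+k}\eta=\lambda_t$, no item is assigned to $t+k$ or higher. The scan for the residue of $t$ therefore begins with all items having $v_t>0$, by decreasing $v_t$. Let $G_t$ be the set accepted in this phase, and let $Q_t$ consist of the first item of each group occurring in it. Since $Q_t$ maximizes $v_t$ group by group,

$$Opt\le v_t(Q_t)+(1+1/k)\lambda_t.\tag{7}$$

Choose the least $t$ with $\lambda_t\ge p_{\max}$ and $w(Q_t)\le1$. It exists because $Q_t$ is empty for large $t$. Then $G_t=Q_t$, so $p(Q_t)\le App$. By (7), it suffices to prove

$$v_t(Q_t)+\lambda_{t-1}\le2\,App.\tag{8}$$

This is clear if $\lambda_{t-1}<p_{\max}$. Otherwise $w(Q_{t-1})>1$, so some $e\in Q_{t-1}$ is rejected for lack of capacity. Put $G=G_{t-1}$ and $z=1-w(G)$. Then $z<w_e$.

If $z\le w(Q_t)$, the left side of (8) is at most

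$$v_t(Q_t)+\lambda_tw(Q_t)+\lambda_{t-1}w(G)\le p(Q_t)+p(G).$$

If $z>w(Q_t)$, every item of $Q_t$ is visited in the phase that builds $G$, and it fits at that time. So $G$ contains an item of the same group with at least as large a $v_{t-1}$. Hence

$$v_t(Q_t)\le v_{t-1}(G)\le p(G)-\lambda_{t-1}(1-z).$$

Since $\lambda_{t-1}z<\lambda_{t-1}w_e<p_e$, the left side of (8) is at most $p(G)+p_e$. In both cases (8) follows. □

## 5. Comparison of the bounds on D{0-1}KP and MCKP

**Theorem 9.** *As $n\to\infty$, the optimal ratios of $k$-scan algorithms for D{0-1}KP are those in Table 1. Moreover, for all sufficiently large $n$, we have $\rho_k(n)>2$ for every $k\le n^{1/4}$.*

**Table 1.** Optimal ratios of $k$-scan algorithms.

| Number of scans | $\rho_k(n)$ | Lower bound | Algorithm |
|---|---|---|---|
| $k=1$ | $3\cdot2^{-4/3}n^{1/3}+O(n^{1/6})$ | Theorem 2 | Shift-DKP |
| $k=2$ | $3-O(n^{-1/6})$ | Theorem 3 | App-3-DKP |
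| $k\to\infty$, $k=o(\log n)$ | $5/2+o(1)$ | Theorem 4 | Level-DKP |
| $\ln n\le k\le n^{1/4}$ | $2+\Theta(\log n/k)$ | Theorem 4 | Lag-DKP |

**Proof.** The first two rows are immediate. In the third, $\theta=n^{-1/(5k)}$ tends to 0.

In the fourth, $1-\theta\ge\ln n/(10k)$ and $n^{-1/4}\le1/k$. Theorem 4 gives

$$\rho_k(n)\ge2+\frac{\ln n}{40k}-O(1/k),$$

and Theorem 8 gives $\rho_k(n)\le2+O(\ln n/k)$. The last assertion follows because $\rho_k(n)$ is non-increasing in $k$. □

Theorems 5 and 8 do not use the discount structure. The first and last rows therefore also hold for MCKP with $n$ groups, where every item fits and at most one item per group is chosen. The second row does not extend, even to groups of three items.

**Example 2.** Let $R=\lfloor n^{1/5}\rfloor\ge2$ and $C=R^5$. Consider an MCKP group with the items $u_l=(R^{2-l},R^{4-2l})$ for $l=0,1,2$. Given two rankings, some $u_j$ is first within the group in neither. Take $R^{2j+1}$ such groups, padded with groups of items $(1,C)$. Then $Opt\ge R^{j+3}$.

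A scan that ranks $u_l$ first earns at most $R^{2\min(j,l)+1}R^{2-l}$, which is at most $R^{j+2}$ for $l\ne j$. Also $p_{\max}\le R^{j+2}$. Thus every two-scan algorithm for MCKP has ratio at least $\lfloor n^{1/5}\rfloor$, whereas the discount structure permits ratio 3.

## 6. Conclusions and further works

The classical greedy guarantee for 0-1 KP does not carry over to D{0-1}KP. App-2-DKP has ratio $n$, and the best change of ranking lowers this only to about $1.19\,n^{1/3}$. A second scan gives ratio 3 in the same $O(n\log n)$ time. Within the class of Definition 2, any fixed ratio strictly between $2$ and $5/2$ takes $\Theta(\log n)$ scans, and ratio 2 is not attained with $n^{1/4}$ scans for large $n$.

Two questions remain open. The first is the asymptotic value of $\rho_k(n)$ for each fixed $k\ge3$, which lies between $5/2$ and 3. The second is the corresponding trade-off for algorithms that our lower bounds do not cover: those with randomized or adaptive rankings, and those that exploit the labels being exactly $0,\dots,n-1$.
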